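# Durable Laws for Multiagent Systems: Keeping the Responsibility Gap Closed under Further Bans

Claude

*Autonomous unpublished manuscript*

## Abstract

A law is gap-free if some agent can be held responsible for every undesirable outcome. Banning more actions can destroy this property. We call a law *durable* if no further bans destroy it, and we study such laws in one-shot concurrent games whose undesirable outcomes are listed explicitly.

Durability can be verified in polynomial time. With two agents, durable laws are the feedback vertex sets of a digraph. With three or more, finding a smallest durable law is equivalent to finding a lightest satisfying assignment of a monotone circuit.

Our main result concerns inclusion-minimal laws. For any fixed number of agents, a game with $N$ actions has $O(c^N)$ minimal gap-free laws for some $c<2$. In contrast, for every sufficiently large fixed number of agents, we construct games with $2^{N-O(N^{3/4})}$ minimal durable laws.

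## 1 Introduction

Two neighbouring farms, one upwind and one downwind, each grow one of four crops: rice, soy, tomato, or grass. Spray drifts with the wind. The spray used on rice kills soy, the spray used on soy kills tomato, and the spray used on tomato kills rice. All other combinations are harmless. The council wants to regulate this damage by banning crops, and any ban applies to both farms.

Shi and Naumov (2025) study two standards for such a law. A law is **useful** if damage is impossible when everybody obeys it. Here, a useful law must ban two of rice, soy, and tomato. A law is **gap-free** if damage can always be blamed on an agent who either broke the law or had a lawful way to prevent it. Here, the empty law is already gap-free, because either farm can prevent damage by growing grass.

Now suppose that a water authority bans grass for an unrelated reason. The law has become stricter, but it is no longer gap-free. Each remaining crop of each farm can be involved in damage, so nobody is responsible when damage occurs.

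The council could have avoided this by banning tomato. That law is not useful, since rice upwind still kills soy downwind. However, if a later rule bans rice or soy, damage becomes impossible. Otherwise, the upwind farm can still prevent damage by growing soy. We call a law **durable** if *it remains gap-free whatever else is banned*. In our example, the smallest gap-free, durable, and useful laws contain zero, one, and two bans, respectively.

This paper asks what the least restrictive durable laws look like, how hard they are to find, and how many of them there can be.

**Contribution.** Section 2 characterises durability by a line of succession of safe actions. Section 3 identifies the design problem with directed feedback vertex set for two agents, and with monotone circuit satisfiability for three or more. Section 4 proves the main result: a fixed number of agents suffices for a game with $N$ actions to have $2^{N-O(N^{3/4})}$ minimal durable laws, out of $2^N$ laws in total. The required number of agents is a large constant that we do not estimate. No such games exist for useful laws, gap-free laws, or laws that withstand only a bounded number of further bans.

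**Novelty.** Useful and minimal social laws go back to Shoham and Tennenholtz (1995) and Fitoussi and Tennenholtz (2000). Ågotnes, van der Hoek, and Wooldridge (2010) study the robustness of norms to non-compliance, whereas our concern is further legislation. The closest work is Shi and Naumov (2025), who reduce useful and gap-free law design to vertex cover. Our circuit reduction follows the standard pattern for problems about cascades (Abrahamson, Downey, and Fellows 1995; Chen 2009).

Durable laws extend directed feedback vertex sets from binary relations to relations of higher arity. Bounds of the form $c^N$ with $c<2$ hold for minimal vertex covers of hypergraphs of fixed rank. They also hold for minimal feedback vertex sets of undirected graphs (Fomin et al. 2008) and tournaments (Gaspers and Mnich 2013). Our main result shows that *fixed arity does not imply such a bound for this extension*. To our knowledge, this is new, also when phrased in terms of minimal keys of closure systems (see Bérczi et al. 2020).

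The proof uses the inverters of Beals, Nishino, and Tanaka (1998). It also borrows ideas from hierarchical fault tolerance (Gács 1986), memories with stuck cells (Kuznetsov and Tsybakov 1974), and the removal of negations on restricted sets of inputs (Berkowitz 1982).

## 2 Formalisation

The first two definitions follow Shi and Naumov (2025). We define gap-freeness through the characterisation in their Lemma 3.

**Definition 1.** A **game** $(\mathcal A,\Delta,\mathbb P)$ consists of a nonempty finite set $\mathcal A$ of agents, a finite action set $\Delta_a$ for each agent $a$, and a set $\mathbb P\subseteq\prod_a\Delta_a$ of prohibited profiles. A **law** is a subset of $D=\bigcup_a\Delta_a$.

We write $n=|\mathcal A|$ and $N=|D|$. The set of actions that occur in a profile $\delta$ is $\mathcal S(\delta)$. The profile is **lawful** under $L$ if $\mathcal S(\delta)\cap L=\varnothing$. Algorithms receive $\mathbb P$ as a list.

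**Definition 2.** A law $L$ is **useful** if no prohibited profile is lawful. An action $d\in\Delta_a\setminus L$ is **safe** for $a$ under $L$ if no lawful prohibited profile has $\delta_a=d$. The law is **gap-free** if it is useful or some agent has a safe action under it.

### 2.1 Durability of Law

**Definition 3.** A law $L$ is **$t$-durable** if every law $L'\supseteq L$ with $|L'\setminus L|\le t$ is gap-free. It is **durable** if it is $t$-durable for every $t\ge0$.

Thus, useful laws are durable, and the $0$-durable laws are the gap-free ones. A law is **minimal** with a property if it has the property and no proper subset does.

The next notion describes the obstructions to durability.

**Definition 4.** A set $K\subseteq D$ is a **core** if, for each agent $a$ and each $d\in K\cap\Delta_a$, some $\delta\in\mathbb P$ satisfies $\delta_a=d$ and $\mathcal S(\delta)\subseteq K$.

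In the introductory example, rice, soy, and tomato form a core. A union of cores is a core, so there is a largest core $K(L)$ disjoint from any given law $L$.

**Definition 5.** A **succession** for $L$ is a sequence $(a_1,d_1),\dots,(a_k,d_k)$ in which each $d_i$ is safe for $a_i$ under $L\cup\{d_1,\dots,d_{i-1}\}$.

Informally, if the first $i-1$ actions are banned and $d_i$ is not, agent $a_i$ inherits the duty of prevention. See Appendix A.1 for the proof of the next theorem.

**Theorem 1.** *Every succession for $L$ that cannot be extended lists exactly the actions in $D\setminus(L\cup K(L))$. Moreover,*

1. *$L$ is durable if and only if $K(L)=\varnothing$;*
2. *$L$ is $t$-durable if and only if $K(L)=\varnothing$ or $|D\setminus(L\cup K(L))|>t$.*

Both properties can therefore be verified in polynomial time by extending a succession greedily.

If the action sets are pairwise disjoint, then $\mathcal S(\delta)$ is a core for each $\delta\in\mathbb P$, and durability coincides with usefulness. The extra freedom of durable laws comes from shared actions.

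### 2.2 Networks with Fixed Width

A *monotone CNF* is a conjunction of clauses, each a disjunction of unnegated variables. Its *width* is the size of its largest clause. The empty conjunction is true and the empty clause is false.

**Definition 6.** A **network** of width $r$ is a finite set $V$ together with, for each $v\in V$, a monotone CNF $\varphi_v$ over $V$ of width at most $r$, called the **rule** of $v$. A set $A\subseteq V$ is **closed** if it contains every vertex whose rule holds when exactly the variables in $A$ are true. The least closed superset of $L$ is $\mathrm{cl}(L)$. A set $L$ is a **key** if $\mathrm{cl}(L)=V$.

We will obtain our games from networks through the next lemma, proved in Appendix A.2.

**Lemma 1.** *Consider a network of width $r\ge2$ with no empty clause and with a one-element key $\{z\}$. One can construct in polynomial time a game with $r+1$ agents and common action set $V\cup\{\ast\}$ in which a law $L\subseteq V$ is durable if and only if it is a key.*

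## 3 Durable Law Design

Let $\mathbf{MinDL}$ be the problem of finding a durable law of minimum size. We first consider its bounded version.

### 3.1 Reducing Bounded Durability to Vertex Cover

**Definition 7.** Let $\sigma=(a_1,d_1),\dots,(a_{t+1},d_{t+1})$, where the actions $d_i\in\Delta_{a_i}$ are distinct. The hypergraph $H_\sigma$ has vertex set $D\setminus\{d_1,\dots,d_{t+1}\}$. It has an edge $\mathcal S(\delta)\setminus\{d_1,\dots,d_{t+1}\}$ whenever $\delta\in\mathbb P$ and, for some $i$, we have $\delta_{a_i}=d_i$ and $d_1,\dots,d_{i-1}\notin\mathcal S(\delta)$.

By Definitions 2 and 5, $\sigma$ is a succession for $L$ exactly when $L$ is a vertex cover of $H_\sigma$. Theorem 1 then gives the following.

**Lemma 2.** *A law is $t$-durable if and only if it is a vertex cover of some $H_\sigma$, or it is durable and leaves at most $t$ actions unbanned.*

For fixed $t$, there are polynomially many hypergraphs $H_\sigma$ and polynomially many laws of the second kind. Each edge has at most $n-1$ vertices. Hence, for $n\ge2$, the algorithm of Bar-Yehuda and Even (1981) yields an $(n-1)$-approximation of the smallest $t$-durable law. Full durability behaves differently.

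### 3.2 Two Agents and Feedback Vertex Sets

A *feedback vertex set* of a digraph meets every directed cycle, including loops. For a game with agents $1$ and $2$, let $G$ be the digraph on $D$ with

- an arc $\delta_1\to\delta_2$ for each $\delta\in\mathbb P$;
- an arc $u\to v$ for each $u\in\Delta_2\setminus\Delta_1$ and $v\in\Delta_1\setminus\Delta_2$.

See Appendix B.1 for the proof of the next theorem.

**Theorem 2.** *A law in a two-agent game is durable if and only if it is a feedback vertex set of $G$.*

Every digraph arises in this way from a game with $\Delta_1=\Delta_2$. Thus, two-agent $\mathbf{MinDL}$ is fixed-parameter tractable in the number of bans (Chen et al. 2008) and has an $O(\log N\log\log N)$-approximation (Even et al. 1998). Under the Unique Games Conjecture, every constant factor is NP-hard to achieve (see Svensson 2013). A recent preprint obtains this hardness unconditionally (OpenAI 2026).

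### 3.3 Three Agents and Monotone Circuits

In the minimum monotone satisfying assignment problem $\mathbf{MMSA}$, we are given a circuit of AND and OR gates and must satisfy it with as few true inputs as possible. See Appendix B.2 for the proof of the next theorem.

**Theorem 3.** *For each fixed $n\ge3$, the problems $\mathbf{MMSA}$ and $\mathbf{MinDL}$ with $n$ agents reduce to each other in polynomial time. The reductions preserve the optimum, and solutions translate back without increasing in size.*

Deciding whether $k$ true inputs suffice is W[P]-complete with parameter $k$ (Abrahamson, Downey, and Fellows 1995). Also, for each $\epsilon\in(0,1)$, it is NP-hard to approximate $\mathbf{MMSA}$ within $2^{(\log m)^{1-\epsilon}}$ on circuits of size $m$ (Dinur and Safra 2004).

**Corollary 1.** *For each fixed $n\ge3$, deciding whether there is a durable law with at most $k$ bans is W[P]-complete. For each $\epsilon\in(0,1)$, it is NP-hard to approximate $\mathbf{MinDL}$ within $2^{(\log N)^{1-\epsilon}}$.*

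## 4 Counting Minimal Laws

The minimal laws are the options among which a legislator who avoids needless bans must choose. For the standards that reduce to vertex cover, they form an exponentially small fraction of all laws. Put $\gamma_n=(2^n-1)^{1/n}<2$. See Appendix C.1 for the proof of the next theorem.

**Theorem 4.** *A game has at most $\gamma_n^N$ minimal useful laws and at most $(nN+1)^{t+1}\gamma_n^N$ minimal $t$-durable laws.*

Our main result shows that durable laws obey no such bound.

**Theorem 5.** *There are constants $n_0$ and $C$ such that, for every $n\ge n_0$ and every sufficiently large $N$, some game with $n$ agents and a common set of $N$ actions has at least $2^{N-CN^{3/4}}$ minimal durable laws.*

Theorem 3 does not give this, because its reduction spends separate actions on gates. Here, almost every action must be banned by about half of the minimal laws. The same actions must therefore serve both as inputs and as gates, and a banned gate is stuck at true. Moreover, once a gate has become true, the network cannot tell whether it was stuck.

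We address this by doing all repairs *before* the work they replace. The network locates the stuck gates, runs their substitutes from the largest scale downwards, and runs the ordinary gates last.

### 4.1 Detecting a Lifted Ban

In this section, a *circuit* is acyclic and has two kinds of gates. A *monotone gate* computes a monotone CNF of inputs and earlier gates. A *NOT gate* negates a monotone gate, called its *feeder*. Identity gates can be inserted to meet this convention.

**Theorem 6** (Beals, Nishino, and Tanaka 1998). *For each $m\ge2$, the map $(x_1,\dots,x_m)\mapsto(\neg x_1,\dots,\neg x_m)$ is computed by a circuit with $O(m\log m)$ AND and OR gates of fan-in two and $b(m)=\lceil\log_2(m+1)\rceil$ NOT gates.*

We call this circuit an **inverter**. For inputs $x'\le x$, a gate **rises** if it has value $0$ on $x$ and value $1$ on $x'$. To **freeze** a circuit at $x$ is to replace each NOT gate by its value on $x$. See Appendix C.2 for the proof of the next lemma.

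**Lemma 3.** *Suppose that $x'\le x$ and some gate rises. Then some NOT gate rises whose feeder has value $0$ on $x'$ in the circuit frozen at $x$.*

### 4.2 A Tester with Stuck Gates

Fix a large constant $w$ and define
$$m_0=w,\qquad q_\ell=\lfloor\sqrt{m_{\ell-1}}\rfloor,\qquad m_\ell=q_\ell\, m_{\ell-1}.$$
Take a tree of height $h$ whose leaves have level $0$ and whose nodes of level $\ell\ge1$ have $q_\ell$ children. Give each leaf $w$ **data inputs**. A node of level $\ell$ then has $m_\ell$ data inputs below it. Put $M=m_h$.

**Definition 8.** The **tester** assigns to each node $\nu$ of level $\ell$ circuits $C_{\nu,0},\dots,C_{\nu,\ell}$ and a **flag** $f_\nu$, as follows.

1. *Leaf.* To form $C_{\nu,0}$, take an inverter on the data of $\nu$. Each feeder computes a monotone function of the data and the earlier NOT gates. Compute this function by a single monotone gate and discard all other monotone gates.

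2. *Substitute.* For $\ell\ge1$, let $x_{c,i}$ be the $i$th data input below child $c$. The circuit $C_{\nu,\ell}$ takes the children's flags as additional inputs and computes
$$p_c=\bigvee_{c'\ne c}f_{c'},\qquad y_i=\bigwedge_c\,(p_c\vee x_{c,i}).$$
It uses gates of fan-in two for each $p_c$ and one monotone gate for each $y_i$. It then applies an inverter to $y_1,\dots,y_{m_{\ell-1}}$.

3. *Merging.* For $s<\ell$, place the isomorphic circuits $C_{c,s}$ of the children side by side. Number the NOT gates of each in topological order. For each $i$, replace the $q_\ell$ NOT gates numbered $i$ by one inverter on their feeders. The resulting acyclic circuit is $C_{\nu,s}$.

4. *Flag.* The monotone gates newly introduced in $C_{\nu,s}$ are the **workers** of $\nu$ of **stage** $s$. Further gates of fan-in two, the **scouts** of $\nu$, compute
$$f_\nu=\bigvee_{g\text{ a worker of }\nu}g\ \ \vee\ \bigvee_{c\ne c'\text{ children of }\nu}(f_c\wedge f_{c'}).$$

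Each worker and each scout of $\nu$ receives its own set of $\lceil4\log_2m_\ell\rceil$ **cells**.

Suppose that some cells are banned. A gate is **stuck** if all its cells are banned, and a stuck gate always outputs $1$. We evaluate the tester in two steps:

- First, evaluate the scouts, reading a worker as $1$ if it is stuck and as $0$ otherwise. The resulting values depend only on the banned cells.
- Then evaluate each circuit $C_{\nu,s}$ on the data and these flags.

We write $C_s$ for the circuit of stage $s$ at the root. The next three lemmas are proved in Appendices C.3–C.5. From now on, $w$ is the constant from the first of them.

**Lemma 4.** *There is a constant $w\ge4$ such that the following hold for every $h$. The tester has at most $M$ cells, and its monotone gates have width at most $2w$. A node of level $\ell$ has at most $m_\ell$ workers and scouts in total. The circuits $C_0,\dots,C_h$ together have at most $\sqrt M$ NOT gates.*

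**Lemma 5.** *If each cell is banned independently with probability $1/2$, then the root has flag $0$ with probability at least $1-M^{-2}$.*

**Lemma 6.** *Suppose that the root has flag $0$. If data $x'$ is obtained from data $x$ by changing a single $1$ to $0$, then a gate of some circuit $C_s$ rises.*

### 4.3 Chaining the Testers

Take disjoint sets $X_0,\dots,X_T$ of $M$ vertices each. For $1\le j\le T$, **epoch** $j$ is a copy of the tester whose data inputs are the vertices of $X_j$ and whose cells are distinct vertices of $X_{j-1}$. A set $L$ determines both the banned cells and the data of every epoch, with an input equal to $1$ if it belongs to $L$.

Call $L\subseteq X_1\cup\dots\cup X_T$ **admissible** if the root has flag $0$ in every epoch. Epoch $1$ has no banned cells, so all its flags are $0$. By Lemma 5, there are at least $2^{T(M-1)}$ admissible sets.

The **signature** of $L$ lists the values of all NOT gates of $C_0,\dots,C_h$ in all epochs. By Lemma 4, some signature is shared by a family $\mathcal F$ of admissible sets with
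$$|\mathcal F|\ge2^{T(M-1-\sqrt M)}.\tag{1}$$

Fix this signature. For a worker or scout $g$, let $\hat g$ be the conjunction of its cells. Obtain $\psi_g$ from the CNF of $g$ by replacing each monotone gate $u$ by $\hat u$ and each NOT gate by its signature value. By distributivity, $\psi_g$ is a monotone CNF of width at most $2w$.

**Definition 9.** The network $\mathcal N$ consists of $X_0\cup\dots\cup X_T$, any number of spare vertices, and the **clocks**
$$\tau_{1,h},\ \tau_{1,h-1},\dots,\tau_{1,0},\ \tau_{2,h},\dots,\tau_{T,0},\ z$$
in this order. Its rules are as follows.

1. The first clock has the rule *true*.
2. The clock after $\tau_{j,s}$ has the rule $\tau_{j,s}\wedge\bigwedge_u\hat u$. Here, $u$ ranges over the feeders of those NOT gates of $C_s$ in epoch $j$ whose signature value is $0$.
3. A cell of a scout $g$ in epoch $j$ has the rule $\tau_{j,h}\wedge\psi_g$.
4. A cell of a worker $g$ of stage $s$ in epoch $j$ has the rule $\tau_{j,s}\wedge\psi_g$.
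5. Every other vertex has the rule *false*.

**Lemma 7.** *For each $L\in\mathcal F$, we have $z\in\mathrm{cl}(L)$, while $z\notin\mathrm{cl}(L\setminus\{v\})$ for every $v\in L$.*

See Appendix C.6 for its proof. Appendix C.7 combines this lemma with Lemma 1 and inequality (1) to prove Theorem 5.

## 5 Conclusion

A gap-free law can be undone by later bans. Protection against a bounded number of them remains a vertex cover problem. Protection against all of them leads to feedback vertex sets for two agents and to arbitrary monotone circuits for three. With a sufficiently large fixed number of agents, it also allows $2^{N-o(N)}$ minimal laws.

We have not determined the least number of agents for which the last phenomenon occurs. In particular, we do not know whether three suffice.

# Technical Appendix

## A Supplementary to Section 2

### A.1 Proof of Theorem 1

By Definitions 2 and 4, no agent has a safe action under a law $L'$ exactly when $D\setminus L'$ is a core. A core contains $\mathcal S(\delta)$ for some $\delta\in\mathbb P$ exactly when it is nonempty. Hence,
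$$L'\text{ is not gap-free}\iff D\setminus L'\text{ is a nonempty core}.\tag{2}$$

No succession for $L$ lists an action of $K(L)$. Indeed, if $d_i$ were the first such action, Definition 4 would give a prohibited profile inside $K(L)$ in which $a_i$ plays $d_i$. This profile is lawful under $L\cup\{d_1,\dots,d_{i-1}\}$, so $d_i$ would not be safe.

If a succession cannot be extended, the unlisted actions outside $L$ form a core. This core contains $K(L)$ and therefore equals it.

Finally, by (2), a superset of $L$ that is not gap-free exists exactly when $K(L)\ne\varnothing$. In that case, the smallest one is $D\setminus K(L)$. Both items follow. ∎

### A.2 Proof of Lemma 1

Use agents $0,\dots,r$ and prohibit the following profiles:

- $(v,u_1,\dots,u_r)$ for each $v\in V$ and each clause $u_1\vee\dots\vee u_r$ of $\varphi_v$, written in one fixed order and padded by repetition;
- $(\ast,d,z,\dots,z)$ and $(\ast,z,d,\dots,d)$ for each $d\in V\cup\{\ast\}$.

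Suppose that $L\subseteq V$ is not a key. Then $K=(V\setminus\mathrm{cl}(L))\cup\{\ast\}$ contains $z$, because $\{z\}$ is a key. Each $v\in K\cap V$ has a clause inside $K$, which gives the profile that Definition 4 requires for agent $0$. The profiles of the second kind serve all remaining pairs of an agent and an action in $K$. Thus, $K$ is a nonempty core disjoint from $L$, and $L$ is not durable.

Conversely, let $L$ be a key and let $K$ be a core disjoint from it. Applying Definition 4 to agent $0$ shows that each $v\in K\cap V$ has a clause inside $K$. Hence, $V\setminus K$ is closed. It contains $L$, so $K\cap V=\varnothing$. Every prohibited profile contains an action of $V$, so $K=\varnothing$. By Theorem 1, $L$ is durable. ∎

## B Supplementary to Section 3

### B.1 Proof of Theorem 2

By Theorem 1, it suffices to show that the vertices of any cycle form a core and that any nonempty core contains a cycle.

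Every arc leaving a vertex of $\Delta_1$ comes from a prohibited profile. So does every arc entering a vertex of $\Delta_2$. Thus, the vertices of a cycle form a core.

Let $K$ be a nonempty core. If $K\subseteq\Delta_2$, then each vertex of $K$ has an in-neighbour in $K$, so $K$ contains a cycle. Otherwise, choose $v\in K\setminus\Delta_2$. Each vertex of $K\cap\Delta_1$ has an out-neighbour in $K$ by Definition 4, and each vertex of $K\setminus\Delta_1$ has an arc to $v$. Again, $K$ contains a cycle. ∎

### B.2 Proof of Theorem 3

*From circuits to games.* Take a circuit with input set $X$, gates of fan-in two, and output gate $z$. Turn it into a network by giving each gate its own formula as a rule and each input the rule $z$. Then $\{z\}$ is a key.

If $L\subseteq X$ satisfies the circuit, then $z\in\mathrm{cl}(L)$, so $L$ is a key. Otherwise, the true inputs and gates form a closed set without $z$. Lemma 1 with $r=n-1$ therefore gives a game in which $L\subseteq X$ is durable exactly when it satisfies the circuit.

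Now replace every action outside $X$ by $|X|+1$ copies. Prohibit a profile if its projection to the original game is prohibited. Consider a law $L$ in the new game with $|L|\le|X|$. A nonempty core disjoint from $L$ projects to a nonempty core disjoint from $L\cap X$. Conversely, a nonempty core disjoint from $L\cap X$ lifts to one disjoint from $L$, by choosing one unbanned copy of each of its actions.

Thus, such an $L$ is durable exactly when $L\cap X$ satisfies the circuit. A law with more than $|X|$ bans is translated to the satisfying assignment $X$.

*From games to circuits.* Let input $y_d^0$ say that $d\in L$. For $0\le i<N$, put
$$y_d^{i+1}=y_d^i\ \vee\bigvee_{a:\,d\in\Delta_a}\ \bigwedge_{\delta\in\mathbb P:\,\delta_a=d}\ \bigvee_{e\in\mathcal S(\delta)}y_e^i.$$
The sets $K_i=\{d: y_d^i=0\}$ decrease and, by induction, contain $K(L)$. They stabilise by step $N$, and a stable set is a core. Hence, $K_N=K(L)$, and $\bigwedge_d y_d^N$ holds exactly when $L$ is durable.

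Empty conjunctions are removed by propagating constants. If the output becomes constant, then the instance is trivial and the empty law is optimal. ∎

## C Supplementary to Section 4

### C.1 Proof of Theorem 4

We use a standard branching argument to show that a hypergraph with $N$ vertices and edges of size at most $n$ has at most $\gamma_n^N$ minimal vertex covers. This is clear if it has no edge or has an empty edge.

Otherwise, take an edge $e$ of size $j$. A minimal cover $L$ meets $e$ in one of $2^j-1$ nonempty sets $A$. The set $L\setminus e$ is then a minimal cover of the hypergraph formed by the sets $e'\setminus e$, for the edges $e'$ disjoint from $A$. By induction, there are at most $(2^j-1)\gamma_n^{N-j}\le\gamma_n^N$ minimal covers, since $\gamma_j\le\gamma_n$.

Useful laws are the vertex covers of $\{\mathcal S(\delta):\delta\in\mathbb P\}$, which gives the first bound. By Lemma 2, a minimal $t$-durable law is a minimal cover of some $H_\sigma$ or leaves at most $t$ actions unbanned. The number of such laws is at most
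$$(nN)^{t+1}\gamma_n^N+\sum_{k=0}^{t}N^k\le(nN+1)^{t+1}\gamma_n^N.\qquad∎$$

### C.2 Proof of Lemma 3

The frozen circuit is monotone. If no NOT gate changed its value between $x$ and $x'$, the original circuit would agree with the frozen one on both inputs, and no gate could rise.

Take the first NOT gate, in topological order, that changes. On both inputs, all earlier gates have the same values in the original and frozen circuits. Its feeder therefore changes in the frozen circuit too. By monotonicity, the feeder changes from $1$ to $0$, so the NOT gate rises. ∎

### C.3 Proof of Lemma 4

All implied constants below are absolute, and $w$ is sufficiently large.

A worker of a leaf depends on at most $w+b(w)\le2w$ variables. All other monotone gates have width at most two, and merging does not change widths.

Let $\beta_\ell$ be the total number of NOT gates in $C_{\nu,0},\dots,C_{\nu,\ell}$ for a node $\nu$ of level $\ell$. We claim that $\beta_\ell\le\sqrt{m_\ell}$. First, $\beta_0=b(w)\le\sqrt w$. For $\ell\ge1$, write $m=m_{\ell-1}$ and $q=q_\ell$. Then
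$$\beta_\ell=\beta_{\ell-1}\,b(q)+b(m)\le2\sqrt m\,b(m)\le\sqrt{mq}=\sqrt{m_\ell}.$$

A leaf has $O(\log w)$ workers and scouts. A node of level $\ell\ge1$ has
$$O\big(q^2+m\log m+\beta_{\ell-1}\,q\log q\big)=O(m\log m)$$
of them. In both cases, the number is at most $m_\ell$.

There are $M/m_\ell$ nodes of level $\ell$. Hence, the number of cells is
$$M\cdot O\left(\frac{\log^2w}{w}+\sum_{\ell\ge0}\frac{\log^2m_\ell}{\sqrt{m_\ell}}\right).$$
Since $m_\ell\ge2^\ell w$, the expression in brackets tends to zero as $w$ grows. Thus, one choice of $w$ gives at most $M$ cells for every $h$. ∎

### C.4 Proof of Lemma 5

We show by induction that a node $\nu$ of level $\ell$ has flag $1$ with probability at most $m_\ell^{-2}$.

Each worker or scout of $\nu$ is stuck with probability at most $m_\ell^{-4}$. By Lemma 4, the probability that any of them is stuck is at most $m_\ell^{-3}\le\frac12m_\ell^{-2}$. This settles the case of a leaf.

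For $\ell\ge1$, if none of these gates is stuck, then $f_\nu=1$ requires two children with flag $1$. The children's flags depend on disjoint sets of cells and are therefore independent. Write $m=m_{\ell-1}$ and $q=q_\ell$. Since $q^2\le m$, the probability that two children have flag $1$ is at most
$$\binom q2m^{-4}\le\frac1{2q^2m^2}=\frac12m_\ell^{-2}.$$
Adding the two bounds completes the induction. ∎

### C.5 Proof of Lemma 6

We prove the following by induction on the level $\ell$ of $\nu$. If $f_\nu=0$ and the changed input lies below $\nu$, then a gate of $C_{\nu,s}$ rises for some $s\le\ell$.

Stuck scouts can only increase a flag. Hence, $f_\nu=0$ implies that no worker of $\nu$ is stuck and that at most one child of $\nu$ has flag $1$.

Suppose that $\nu$ is a leaf. An output of the inverter on its data rises, so one of that inverter's NOT gates rises by Lemma 3. The NOT gates of $C_{\nu,0}$ have the same values as those of the inverter.

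Now suppose that $\ell\ge1$, and let $c$ be the child above the changed input.

*Case 1: $f_c=0$.* By induction, a gate of some $C_{c,s}$ rises. The inverters introduced in $C_{\nu,s}$ have no stuck gates, so they compute exactly the negations they replace. Thus, the corresponding gate of $C_{\nu,s}$ rises.

*Case 2: $f_c=1$.* All other children have flag $0$. Hence, $p_c=0$ and $p_{c'}=1$ for each $c'\ne c$. It follows that $y_i=x_{c,i}$ for every $i$ and all data. One input of the inverter in $C_{\nu,\ell}$ therefore changes from $1$ to $0$, and the corresponding output rises. ∎

### C.6 Proof of Lemma 7

Fix $L\in\mathcal F$. Stuck gates and values of scouts always refer to the cells banned by $L$.

**The closure of $L$ contains $z$.** We show that it contains each clock in turn. It contains the first clock. Suppose that it contains all clocks up to $\tau_{j,s}$, and hence $\tau_{j,h}$. Call a gate *active* if all its cells are in $\mathrm{cl}(L)$.

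Stuck gates are active. By induction along the scouts of epoch $j$, item 3 of Definition 9 makes every scout of value $1$ active. The constants in the formulas $\psi_g$ are the true values of the NOT gates, because $L$ has the fixed signature. By induction along $C_s$, item 4 therefore makes every worker of stage $s$ and value $1$ active.

The feeders in item 2 have value $1$, so the next clock belongs to $\mathrm{cl}(L)$.

**The closure of $L'=L\setminus\{v\}$ does not contain $z$.** Let $v\in X_j$, where $j\ge1$. Let $x$ and $x'$ be the data of epoch $j$ given by $L$ and $L'$. The two sets ban the same cells in this epoch.

By Lemmas 6 and 3, there are a stage $s$ and a feeder $u$ in $C_s$ such that

- the NOT gate fed by $u$ has signature value $0$;
- $u$ has value $0$ on $x'$ in the circuit $C_s$ frozen at $x$.

Let $K$ consist of the following vertices:

(a) all clocks after $\tau_{j,s}$;

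(b) all vertices of $(X_j\cup\dots\cup X_T)\setminus L'$;

(c) in epoch $j$, the unbanned cells of all workers of stage less than $s$;

(d) in epoch $j$, the unbanned cells of all scouts of value $0$ at nodes of level less than $s$;

(e) in epoch $j$, the unbanned cells of all workers of stage $s$ that have value $0$ on $x'$ in the frozen circuit.

Then $K\cap L'=\varnothing$ and $z\in K$. It remains to show that the complement of $K$ is closed. Make exactly the vertices of $K$ false. We must show that each of them has a false rule.

First, we determine what the rules of epoch $j$ read under this assignment. By (b), the data equal $x'$. By (c), if $g$ is a worker of stage less than $s$, then $\hat g$ is true exactly when $g$ is stuck. This covers every worker of a node of level less than $s$.

A gate of value $0$ is not stuck, so it has an unbanned cell. Hence, by (d), $\hat g$ equals the value of $g$ for each scout at a node of level less than $s$. Likewise, by (e), $\hat g$ equals the frozen value of $g$ on $x'$ for each worker of stage $s$.

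We now check the five groups.

- In (a), the first clock requires $\hat u$, which is false. Each later clock requires its predecessor, which is false.
- In (b), a vertex either has the rule *false* or is a cell of an epoch after $j$. In the latter case, it requires a clock from (a).
- In (c), each cell requires a clock from (a), because stages run in decreasing order.
- In (d), a scout $g$ reads only workers and scouts of nodes of level less than $s$. These have the values used in evaluating the scouts, so $\psi_g$ is false.
- In (e), a worker $g$ reads only data, signature constants, workers of stage $s$, and flags of level $s-1$. These have the values used in evaluating the frozen circuit on $x'$, so $\psi_g$ is false.

Thus, the complement of $K$ is a closed set that contains $L'$ and omits $z$. ∎

### C.7 Proof of Theorem 5

Given a large $N$, let $h$ be the largest integer with $M=m_h\le N^{3/4}$. Since $N^{3/4}<m_{h+1}\le M^{3/2}$, we have $M>N^{1/2}$. Also, $h=O(\log N)$. Let $T$ be the largest integer such that
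$$(T+1)M+T(h+1)+2\le N.$$
Choose the number of spare vertices so that $\mathcal N$ has $N-1$ vertices.

We have $T\le N/M<N^{1/2}$. Hence, $TM=N-O(N^{3/4})$ and $T\sqrt M\le N/\sqrt M\le N^{3/4}$. By (1),
$$|\mathcal F|\ge2^{N-O(N^{3/4})}.$$

Add the variable $z$ to every clause of every rule other than the rule of $z$. The new network has width $2w+1$, has no empty clause, and has the key $\{z\}$. A set that omits $z$ is closed in the new network exactly when it is closed in $\mathcal N$. By Lemma 7, each $L\in\mathcal F$ is a key of the new network, while no set $L\setminus\{v\}$ with $v\in L$ is. Supersets of keys are keys, so no proper subset of $L$ is a key.

Put $n_0=2w+2$. For $n\ge n_0$, Lemma 1 with $r=n-1$ gives a game with $n$ agents and $N$ common actions in which every member of $\mathcal F$ is a minimal durable law. ∎
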